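\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\rr}{{\mathbb R}}
\newcommand{\al}{\alpha}
\newcommand{\ph}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\dl}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\wdt}{\widetilde}
\newcommand{\wdh}{\widehat}
\newcommand{\sg}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\para}[1]{\vskip .4\baselineskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill $\Box$}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{The Exact Tracking Limit of Sign-Error Adaptive Filtering
for Parameters with Known Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how fast a parameter can move and still be tracked from
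the signs of prediction errors. The parameter obeys
$\al_{n+1}=A_n\al_n+w_n$ and is measured through a scalar regression. The filter
knows the matrices and the regressors but cannot choose them. We construct a
sign-error algorithm whose error is bounded, along every sequence of data, in
terms of the recent disturbances and a slightly inflated Riccati recursion. In
this recursion the Kalman measurement update is multiplied by any fixed
$\kappa\in(0,3/4)$, and the number $3/4$ cannot be increased.

For stationary data with bounded $A_n$, under a dependence condition that covers
independent and finite-state Markov modulated sequences, a volume condition over
subspaces is necessary and sufficient for tracking with bounded $p$th moment
against disturbances that have a higher moment. When the condition fails, no
memoryless one-bit sensor can achieve this under Gaussian disturbances. For
stationary ergodic data with bounded $A_n$ and no disturbances, we identify the
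optimal exponential rate of the error. The algorithm operates on convex bodies
and is not claimed to be computationally efficient.

\vskip 0.1in
\noindent{\bf Key Words.} Sign-error algorithms, tracking properties, random
regressors, modified Riccati equation, data-rate limits, rates of convergence.
\end{abstract}

\section{Introduction}

An adaptive filter follows an unknown parameter by predicting each observation
and correcting itself according to the error. In a sign-error algorithm
\cite{Gersho}, only the sign of that error is used. The sensor can then be a
comparator: it receives a prediction, returns one bit, and stores nothing. This is
attractive when the measurements have to cross a communication network.

Hashemi, Yin, and Wang \cite{HYW} studied the constant-stepsize sign-error
algorithm for a parameter that jumps according to a Markov chain. They organized
their analysis around the competition between the speed of the parameter and the
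speed of the algorithm, with both speeds tending to zero. Their motivation was to
reduce the data to signs without harming the estimates. This raises a question
that small-stepsize analysis cannot reach. How fast may the parameter move before
every sign-error algorithm loses it, and would a different bit do better?

Three lines of work bear on this question. The first is identification from
binary observations. It provides consistency and convergence rates for a constant
parameter \cite{ZZG}, and exponentially decaying errors for adaptive thresholds
with Gaussian regressors \cite{BFNPW}.

The second is the sign-of-innovations Kalman filter of Ribeiro, Giannakis, and
Roumeliotis \cite{RGR}. Treating the conditional law as Gaussian, they obtained a
Riccati recursion whose measurement update is multiplied by $2/\pi$. Sukhavasi
and Hassibi \cite{SH} showed that the conditional law is not Gaussian and reported
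examples in which the actual error does not follow this recursion. They also noted
that they knew of no algorithm with a provable error bound for a partially
observed state and sensors without memory.

The third is data-rate theory \cite{NE,MFDN,JY,KPRS}. For a time-invariant system
and one bit per step, it identifies the critical value $2$ for the product of the
moduli of the unstable eigenvalues. The schemes in these papers let the encoder
see the state, or reconstruct it from stored measurements, and then decide which
component to describe. A comparator can do neither. Its bit concerns the
direction of the current regressor, whether or not the uncertainty lies in that
direction.

This paper answers the question for parameters with known linear dynamics and
unknown disturbances. There are three main results.
\begin{itemize}
\item Theorem \ref{thm:path} gives a sign-error algorithm whose error is
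controlled by the disturbances and by the sign-of-innovations Riccati recursion,
with $2/\pi$ replaced by any $\kappa<3/4$ and the dynamics inflated by any factor
$\la>1$. It requires no assumption on the matrices, regressors, or disturbances.
The value $3/4$ is best possible.
\item Theorem \ref{thm:iff} gives a necessary and sufficient condition for a
bounded $p$th moment of the error. It assumes stationary, weakly dependent data,
bounded matrices, and disturbances with a moment of order above $p$. The condition
compares the volume growth on each subspace with the number of regressors that see
that subspace. In this setting, whenever some memoryless one-bit sensor can track
under Gaussian disturbances, a sign-error algorithm can track as well.
\item Theorem \ref{thm:rate} identifies the optimal exponential rate of the error
in the absence of disturbances, for stationary ergodic data with bounded matrices.
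Sign-error algorithms come arbitrarily close to it.
\end{itemize}

The main difficulty is geometric. An ideal bit would halve an uncertainty
ellipsoid along the measured direction, which is the Riccati update with
$\kappa=3/4$. In dimension two or more, half of an ellipsoid does not fit into
such a smaller ellipsoid. We show that the discrepancy does not accumulate once
$\kappa<3/4$. The proof uses the volumes of the neighborhoods of a convex set, an
idea taken from the work of Liu, Paes Leme, and Schneider on contextual search
\cite{LPS}; see also \cite{PS}. Here all scales are combined into a single
Liapunov function, which does not increase when a suitable cut is followed by a
stretch by a factor close to $2$. Unbounded disturbances are handled by zooming, as
in \cite{BL,KPRS}, although no bit is reserved for testing overflow. The lower
bound adapts the entropy-power method of \cite{NE,MFDN} to subspaces that depend on
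the data.

The results concern stability and exponential rates. The constants are large, and
the bounds do not capture the averaging of measurement noise that small stepsizes
provide. The algorithm moves all of the computation from the sensor to the
estimator, and we give no bound on its cost.

Section \ref{sec:for} sets up the model. Section \ref{sec:bd} constructs the
algorithm and bounds its error. Section \ref{sec:track} proves the tracking
criterion, and Section \ref{sec:rate} treats exponential rates. Section
\ref{sec:ex} evaluates the criterion in several cases.

\section{Problem Formulation}\label{sec:for}

Consider
\begin{equation}\label{model}
\al_{n+1}=A_n\al_n+w_n,\qquad y_n=\ph_n'\al_n+e_n,\qquad n=0,1,\ldots,
\end{equation}
where $\al_n\in\rr^r$ is the parameter, $\ph_n\in\rr^r$ is the regressor, and
$w_n\in\rr^r$ and $e_n\in\rr$ are unknown disturbances. We call $Z_n=(A_n,\ph_n)$
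the data and write $Z=\{Z_n\}$. The model of \cite{HYW} has $A_n=I$, with $w_n$
the increment of a Markov chain. Throughout, $|\cdot|$ is the Euclidean or operator
norm and $B$ is the closed unit ball. The letters $c$ and $C$ denote positive
constants that may change from line to line.

A {\em sign-error algorithm} observes only the data and the bits
\begin{equation}\label{sign}
s_n=\sg(y_n-\ph_n'\theta_n),\qquad \sg(0):=1.
\end{equation}
Its estimate $\theta_n$ of $\al_n$ is a Borel function of $s_0,\ldots,s_{n-1}$,
$Z_0,\ldots,Z_{n-1}$, and $\ph_n$.

Lower bounds are proved for a larger class. In a {\em memoryless one-bit scheme},
$s_n\in\{-1,1\}$ is any Borel function of $(y_n,s_0,\ldots,s_{n-1},Z)$, and
$\theta_n$ is any Borel function of $(s_0,\ldots,s_{n-1},Z)$. Both may also depend
on an independent random seed. Thus arbitrary quantizers, dithering, and knowledge
of future data are allowed, but the sensor cannot store past measurements.

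Put $\Phi_{n,k}=A_{n-1}\cdots A_k$ and $\Phi_{k,k}=I$. For a subspace $V\ne\{0\}$,
let $J(M|V)$ be the factor by which a matrix $M$ multiplies $(\dim V)$-dimensional
volume on $V$. Define
\begin{equation}\label{d-def}
\begin{aligned}
N_{k,n}(V)&=\#\{j:\ k\le j<n,\ \ph_j\not\perp\Phi_{j,k}V\},\\
d_{k,n}(V)&=\Big(2^{-N_{k,n}(V)}J(\Phi_{n,k}|V)\Big)^{1/\dim V},\\
d_{k,n}&=\max_{V\ne\{0\}}d_{k,n}(V),\qquad d_n=d_{0,n}.
\end{aligned}
\end{equation}
Since $d_{k,n}(V)$ is jointly upper semicontinuous in $V$ and the data, the maximum
is attained and is measurable. If $k\le j\le n$ and $\Phi_{j,k}$ is injective on
$V$, then
\begin{equation}\label{mult}
d_{k,n}(V)=d_{k,j}(V)\,d_{j,n}(\Phi_{j,k}V).
\end{equation}
Otherwise $d_{k,n}(V)=0$. Hence $d_{k,n}\le d_{k,j}d_{j,n}$.

The following assumptions are used from Section \ref{sec:track} on.
\begin{itemize}
\item[(A1)] The sequence $\{Z_n\}$ is stationary, and $|A_n|\le\bar a$ for a
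constant $\bar a$.
\item[(A2)] There is a $c_0<\infty$ such that for all $n$ and all Borel $f\ge0$,
\[
E[f(Z_n,Z_{n+1},\ldots)\,|\,Z_0,\ldots,Z_{n-1}]\le c_0\,Ef(Z_0,Z_1,\ldots).
\]
\item[(A3)] For given $\bar p>0$ and $\sigma>0$, we have
$E[\,|w_n|^{\bar p}+|e_n|^{\bar p}\,|\,Z]\le\sigma^{\bar p}$ for all $n$, and
$E[\,|\al_0|^{\bar p}\,|\,Z]$ is bounded by a constant.
\end{itemize}

\begin{rem}{\rm
Condition (A2) holds with $c_0=1$ for i.i.d.\ data. It also holds if the $Z_n$ are
conditionally independent given a stationary irreducible finite Markov chain, with
the law of $Z_n$ determined by the state at time $n$. One may then take $1/c_0$ to
be the smallest stationary probability. The regressors need no moments, and $A_n$
may be singular. The disturbances in (A3) may be biased and arbitrarily dependent
over time, and they need not have densities.
}\end{rem}

\section{Error Bounds}\label{sec:bd}

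Fix $0<\kappa<3/4$ and $\la>1$, and put $\beta=(1-\kappa)^{-1/2}\in(1,2)$. Define
$P_0=I$ and
\begin{equation}\label{ric}
P_{n+1}=\la^2A_n\Big(P_n-\kappa\,\frac{P_n\ph_n\ph_n'P_n}{1+q_n}\Big)A_n'+I,
\qquad q_n=\ph_n'P_n\ph_n .
\end{equation}
Let $\xi_0=|\al_0|+|e_0|$ and $\xi_k=|w_{k-1}|+|e_{k-1}|+|e_k|$ for $k\ge1$.

\begin{thm}\label{thm:path}
Let $0<\kappa<3/4$, $\la>1$, $0<\eta\le1/2$, and $\gamma=\la^{-1/4}$. There are a
sign-error algorithm and a constant $C$, both depending only on
$(r,\kappa,\la,\eta)$, such that for all sequences satisfying \eqref{model} and all
$n\ge0$,
\begin{equation}\label{path}
\big|P_n^{-1/2}(\al_n-\theta_n)\big|\le
C\Big(1\vee\max_{0\le k\le n}\gamma^{n-k}\xi_k\Big)^{1+\eta}.
\end{equation}
\end{thm}

We first introduce the Liapunov function, then describe the algorithm, and finally
estimate its error.

\subsection{A Liapunov Function for Convex Sets}

Set $\dl=\log(2/\beta)/(4r)$, so that $0<\dl<1/2$. For a nonempty compact convex
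$K\subset\rr^r$, define
\begin{equation}\label{psi}
\Psi(K)=\int_0^\infty\log\frac{\vol(K+\rho B)}{\vol(\rho B)}\;\rho^{\dl-1}\,d\rho .
\end{equation}
The logarithm lies between $0$ and $r\log(1+\diam K/\rho)$. Thus $\Psi$ is finite,
and it is continuous in the Hausdorff metric by dominated convergence. It is
monotone under inclusion and invariant under isometries, and
$\Psi(aK)=a^\dl\Psi(K)$ for $a\ge0$. Comparison with a segment gives
\begin{equation}\label{diam}
(\diam K)^\dl\le C\,\Psi(K).
\end{equation}

\begin{lem}\label{lem:basic}
For every $a\ge0$ and every $r\times r$ matrix $F$,
\[
\Psi(K+aB)\le\Psi(K)+a^\dl\Psi(B),\qquad \Psi(FK)\le|F|^\dl\,\Psi(K).
\]
\end{lem}

\para{Proof.}
We may assume $0\in K$. Then $K+(a+\rho)B\subset(1+a/\rho)(K+\rho B)$, so
\begin{equation}\label{infl}
\vol(K+aB+\rho B)\le(1+a/\rho)^r\vol(K+\rho B).
\end{equation}
Since $(1+a/\rho)^r=\vol(aB+\rho B)/\vol(\rho B)$, the first inequality follows.

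For the second, homogeneity and the singular value decomposition reduce the claim
to $F=D_a:=I+(a-1)uu'$, with $|u|=1$ and $0\le a\le1$. We use the convexity argument
of Rogers and Shephard \cite{RS}. Fix $z\perp u$. The chord of $D_aK+\rho B$ on the
line $z+\rr u$ consists of the points $z+(a\,u'x+u'y)u$, where $(x,y)$ ranges over
the pairs in $K\times\rho B$ with $x+y\in z+\rr u$. This set of pairs does not
depend on $a$. The length of a nonempty chord is therefore a maximum minus a
minimum of affine functions of $a$, and so it is convex in $a\in\rr$. Integrating
over $z$ shows that $\vol(D_aK+\rho B)$ is convex in $a$. It is even by reflection,
hence nondecreasing on $[0,1]$. \qed

\medskip
The next lemma is the only place in the proof of Theorem \ref{thm:path} where the
strict inequality $\beta<2$ is essential.

\begin{lem}\label{lem:cut}
Let $|u|=1$, $1\le b\le\beta$, and $T=I+(b-1)uu'$. For $t\in u'K$, put
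$K^\pm=\{x\in K:\pm(u'x-t)\ge0\}$. Then
\[
\Psi(TK^+)+\Psi(TK^-)\le2\Psi(K).
\]
\end{lem}

\para{Proof.}
If $u'K$ is a point, both $TK^\pm$ are translates of $K$. Otherwise, translate and
rescale so that $t=0$ and the interval $u'K$ has length one. Write
\[
v=\vol(K+\rho B),\qquad v_\pm=\vol(TK^\pm+\rho B),\qquad
\Delta(\rho)=\log\frac{\sqrt{v_+v_-}}{v}.
\]
We must show that $\int_0^\infty\Delta(\rho)\rho^{\dl-1}d\rho\le0$.

For $x\in K$ we have $|Tx-x|\le1$. Hence $TK^\pm\subset K+B$, and \eqref{infl} gives
$\Delta(\rho)\le r/\rho$.

Next, $B\subset TB$ implies $v_\pm\le\beta\vol(K^\pm+\rho B)$. The two sets
$K^\pm+\rho B$ lie in $K+\rho B$ and overlap only within the slab $|u'x|\le\rho$.
The body $K+\rho B$ has width at least one along $u$. It therefore contains two
cones, of total height at least one, over each of its sections orthogonal to $u$.
So each section has $(r-1)$-dimensional volume at most $rv$, and the overlap has
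volume at most $2r\rho v$. It follows that
\[
\sqrt{v_+v_-}\le\frac{v_++v_-}{2}\le\frac\beta2(1+2r\rho)\,v,
\qquad\hbox{so}\qquad \Delta(\rho)\le-4r\dl+2r\rho .
\]
Using this bound for $\rho\le1$ and the previous one for $\rho>1$, we obtain
\[
\int_0^\infty\Delta(\rho)\rho^{\dl-1}d\rho\le-4r+\frac{2r}{1+\dl}+\frac r{1-\dl}\le0 .
\]
This proves the lemma. \qed

\subsection{The Algorithm}

We work in coordinates in which $P_n$ is the identity. Put
\[
b_n=\Big(1-\frac{\kappa q_n}{1+q_n}\Big)^{-1/2}\in[1,\beta),\qquad
u_n=\frac{P_n^{1/2}\ph_n}{\sqrt{q_n}},\qquad M_n=P_{n+1}^{-1/2}A_nP_n^{1/2},
\]
where $u_n$ is a fixed unit vector if $q_n=0$. With $S_n=I+(b_n-1)u_nu_n'$, the
matrix in parentheses in \eqref{ric} is $P_n^{1/2}S_n^{-2}P_n^{1/2}$. Therefore
$\la^2M_nS_n^{-2}M_n'=I-P_{n+1}^{-1}$, and $|M_nS_n^{-1}|\le1/\la$.

Choose $q_*>0$, depending only on $\kappa$ and $\la$, so that $q_n\le q_*$ implies
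$b_n\le\sqrt\la$. Call $n$ {\em active} if $q_n>q_*$, and {\em idle} otherwise. Let
$T_n=S_n$ at active times and $T_n=I$ at idle times. In both cases,
\begin{equation}\label{contr}
|M_nT_n^{-1}|\le\gamma^2,\qquad |T_n|\le2 .
\end{equation}

Let $\bar e_n=e_nu_n/\sqrt{q_n}$ at active times and $\bar e_n=0$ at idle times.
Then $x_n:=P_n^{-1/2}\al_n+\bar e_n$ satisfies
\begin{equation}\label{x-dyn}
x_0=\zeta_0,\qquad x_{n+1}=M_nx_n+\zeta_{n+1},\qquad|\zeta_k|\le C\xi_k ,
\end{equation}
where $\zeta_{n+1}=P_{n+1}^{-1/2}w_n+\bar e_{n+1}-M_n\bar e_n$. The estimate will
have the form $\theta_n=P_n^{1/2}z_n$. At active times, \eqref{sign} then reads
\begin{equation}\label{x-sign}
s_n=\sg\big(u_n'(x_n-z_n)\big).
\end{equation}

Put $\La=\max\{4^{1/\eta},1/\gamma\}$. The algorithm carries a scale $\mu_n$ and two
nonempty compact convex sets $K_n\subset L_n$. Informally, $K_n$ contains $x_n$ if
the recent disturbances are below $\mu_n$, and $L_n$ does so if they are below
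$\La\mu_n$. Start with $\mu_0=1$, $K_0=B$, and $L_0=\La B$.

\para{Step 1: Prediction.}
At an idle time, let $z_n$ be the point of least norm in $K_n$, and set $H_n=\rr^r$.

At an active time, write $u_n'K_n=[t_-,t_+]$. For $t\in[t_-,t_+]$ and $s=\pm1$, let
$H(t,s)=\{x:s(u_n'x-t)\ge0\}$. Call the pair $(t,s)$ {\em good} if
\[
\Psi\big(T_n(L_n\cap H(t,s))\big)\le\Psi(L_n),
\]
and {\em extreme} if it is $(t_+,1)$ or $(t_-,-1)$. Let $I_s$ be the set of $t$ for
which $(t,s)$ is good or extreme. Both $I_1$ and $I_{-1}$ are nonempty. They are
closed, since $L_n\cap H(t,s)$ depends continuously on $t\in u_n'L_n$ by convexity
and compactness. By Lemma \ref{lem:cut} they cover $[t_-,t_+]$. As an interval is
connected, they intersect.

Let $t_n$ be the smallest point of $I_1\cap I_{-1}$, and let $z_n$ be the point of
least norm in $\{z\in K_n:u_n'z=t_n\}$. After $s_n$ is received, set
$H_n=H(t_n,s_n)$. We say that an {\em alarm} occurs if $(t_n,s_n)$ is extreme. If
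there is no alarm, this pair is good.

\para{Step 2: Cut and zoom.}
Let $\wdh K=K_n\cap H_n$ and $\wdh L=L_n\cap H_n$. Both contain $z_n$. Put $i_n=1$ if
an alarm occurs or $\gamma\mu_n<1$, and $i_n=0$ otherwise. Define
\[
(\wdt K,\wdt L,\wdt\mu)=
\begin{cases}
(\wdh K,\ \wdh L,\ \mu_n),& i_n=0,\\
(\wdh L,\ z_n+(\La+1)(\wdh L-z_n),\ \La\mu_n),& i_n=1.
\end{cases}
\]

\para{Step 3: Propagation.}
Set
\[
\mu_{n+1}=\gamma\wdt\mu,\qquad K_{n+1}=M_n\wdt K+\mu_{n+1}B,\qquad
L_{n+1}=M_n\wdt L+\La\mu_{n+1}B .
\]

These steps preserve $K_n\subset L_n$ and $\mu_n\ge1$. All selections are Borel, and
$\theta_n=P_n^{1/2}z_n$ uses only the information allowed to a sign-error algorithm.

\subsection{Analysis of the Algorithm}

Define $\nu_n=1\vee\max_{k\le n}\gamma^{n-k}|\zeta_k|$. Then
$\nu_{n+1}\ge\gamma\nu_n$ and $\nu_{n+1}\ge|\zeta_{n+1}|$. Part (b) of the next
lemma locates $x_n$ even when it has left $L_n$.

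\begin{lem}\label{lem:inv}
For every $n$, the following hold.
\begin{itemize}
\item[\rm(a)] If $\nu_n<\mu_n$, then $x_n$ is an interior point of $K_n$.
\item[\rm(b)] If $0\le a\le1$ and $(1-a)\mu_n+a\nu_n\le\La\mu_n$, then
$(1-a)K_n+ax_n\subset L_n$.
\item[\rm(c)] $\mu_n\le\La\nu_n$.
\end{itemize}
\end{lem}

\para{Proof.}
For $n=0$, all three follow from $\nu_0=1\vee|x_0|$. Assume that they hold at time
$n$. We first claim that
\begin{equation}\label{mid}
\begin{aligned}
&\nu_n<\wdt\mu\ \Longrightarrow\ x_n\in\wdt K,\\
&0\le a\le1,\quad(1-a)\wdt\mu+a\nu_n\le\La\wdt\mu\ \Longrightarrow\
(1-a)\wdt K+ax_n\subset\wdt L .
\end{aligned}
\end{equation}
By \eqref{x-sign}, $x_n$ lies in the convex set $H_n$. Hence \eqref{mid} holds for
the triple $(\wdh K,\wdh L,\mu_n)$, which settles the case $i_n=0$.

Let $i_n=1$, and take $z_n$ as the origin for this paragraph. If
$\nu_n\le\La\mu_n$, the choice $a=1$ for the triple $(\wdh K,\wdh L,\mu_n)$ gives
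$x_n\in\wdh L=\wdt K$, and both implications follow. If $\nu_n>\La\mu_n$, only the
second needs proof. Put
\[
g=\frac{\nu_n-\mu_n}{(\La-1)\mu_n}>1 .
\]
The choice $a=1/g$ for $(\wdh K,\wdh L,\mu_n)$, together with $0\in\wdh K$, gives
$x_n\in g\wdh L$. The inequality $(1-a)\La\mu_n+a\nu_n\le\La^2\mu_n$ is equivalent
to $a(g-1)\le\La$. For such $a$,
\[
(1-a)\wdh L+ax_n\subset(1+a(g-1))\wdh L\subset(\La+1)\wdh L=\wdt L .
\]
This proves \eqref{mid}.

If $\nu_{n+1}<\mu_{n+1}$, then $\nu_n<\wdt\mu$ and $|\zeta_{n+1}|<\mu_{n+1}$. So (a)
at time $n+1$ follows from \eqref{x-dyn} and \eqref{mid}. If
$(1-a)\mu_{n+1}+a\nu_{n+1}\le\La\mu_{n+1}$, then $a$ satisfies the hypothesis in
\eqref{mid}, and
\[
(1-a)K_{n+1}+ax_{n+1}=M_n\big[(1-a)\wdt K+ax_n\big]
+\big[(1-a)\mu_{n+1}B+a\zeta_{n+1}\big]\subset L_{n+1}.
\]
This is (b).

For (c), there are three cases. If $i_n=0$, then
$\mu_{n+1}=\gamma\mu_n\le\La\nu_{n+1}$. If $\gamma\mu_n<1$, then
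$\mu_{n+1}<\La\le\La\nu_{n+1}$. If an alarm occurs, then $H_n$ contains $x_n$ and
misses the interior of $K_n$. By (a), $\mu_n\le\nu_n$, and so
$\mu_{n+1}\le\La\gamma\nu_n\le\La\nu_{n+1}$. \qed

\para{Completion of the Proof of Theorem \ref{thm:path}.}
Put $U_n=\Psi(L_n)/(\La\mu_n)^\dl$. If $i_n=0$, then $n$ is idle or $(t_n,s_n)$ is
good, so $\Psi(T_n\wdt L)\le\Psi(L_n)$. If $i_n=1$, Lemma \ref{lem:basic} gives
$\Psi(T_n\wdt L)\le(2(\La+1))^\dl\Psi(L_n)$. In both cases,
\[
\Psi(T_n\wdt L)/(\La\wdt\mu)^\dl\le4^{\dl i_n}U_n .
\]
By Lemma \ref{lem:basic} and \eqref{contr},
$\Psi(L_{n+1})\le\gamma^{2\dl}\Psi(T_n\wdt L)+(\La\mu_{n+1})^\dl\Psi(B)$. Therefore
\begin{equation}\label{U-rec}
U_{n+1}\le(\gamma4^{i_n})^\dl U_n+\Psi(B),\qquad U_0=\Psi(B).
\end{equation}
For $k\le n$ we have $\mu_n=\gamma^{n-k}\La^{i_k+\cdots+i_{n-1}}\mu_k$. Since
$\mu_k\ge1$ and $4\le\La^\eta$,
\[
4^{i_k+\cdots+i_{n-1}}\le\mu_n^\eta\,\gamma^{-\eta(n-k)}.
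\]
Iterating \eqref{U-rec} now yields
\[
U_n\le\Psi(B)\,\mu_n^{\eta\dl}\sum_{k=0}^n\gamma^{\dl(1-\eta)(n-k)}\le C\mu_n^{\eta\dl}.
\]
By \eqref{diam}, $\diam L_n\le C\mu_n^{1+\eta}$.

Take $a=\min\{1,\mu_n/\nu_n\}$, which is allowed in Lemma \ref{lem:inv}(b) because
$\La\ge2$. Both $z_n$ and $z_n+a(x_n-z_n)$ belong to $L_n$. Together with Lemma
\ref{lem:inv}(c), this gives
\[
|x_n-z_n|\le C\mu_n^\eta\max\{\mu_n,\nu_n\}\le C\nu_n^{1+\eta}.
\]
Since $P_n^{-1/2}(\al_n-\theta_n)=x_n-z_n-\bar e_n$ and $|\bar e_n|\le C\xi_n$, the
bound \eqref{path} follows from \eqref{x-dyn}. \qed

\section{Tracking Properties}\label{sec:track}

\begin{thm}\label{thm:iff}
Assume {\rm(A1)} and {\rm(A2)}, and let $p>0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $Ed_n^p\to0$ as $n\to\infty$.
\item[\rm(ii)] For some $0<\kappa<3/4$ and $\la>1$, the solution of \eqref{ric}
satisfies $\sup_nE|P_n|^{p/2}<\infty$.
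\item[\rm(iii)] For every $\bar p>p$ and $\sigma>0$, there is a sign-error algorithm
such that, whenever {\rm(A3)} holds,
\[
\sup_nE|\al_n-\theta_n|^p<\infty,\qquad
\limsup_{n\to\infty}E|\al_n-\theta_n|^p\le C\sigma^p .
\]
Here $C$ depends only on $p$, $\bar p$, and the law of $Z$.
\item[\rm(iv)] Some memoryless one-bit scheme achieves
$\sup_nE|\al_n-\theta_n|^p<\infty$ when $e_n\equiv0$ and $\al_0,w_0,w_1,\ldots$ are
i.i.d.\ ${\cal N}(0,I)$ and independent of $Z$.
\end{itemize}
\end{thm}

Adding independent measurement noise in (iv) changes nothing, since it can be
regarded as part of the random seed. The proof rests on two lemmas. The first bounds
the growth of $P_n$ by the volumes in \eqref{d-def}. The second bounds the error of
any scheme from below by the same volumes.

\subsection{Growth of the Riccati Recursion}

For a positive semidefinite $P$, let $\pi_k(P)$ be the product of its $k$ largest
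eigenvalues, with $\pi_0=1$. For $0<t\le1$, define
\[
W_t(P)=\max_{1\le k\le r}\Big(t^{-k(k-1)/2}\pi_k(P)\Big)^{1/k}.
\]
This function is monotone and homogeneous of degree one. It satisfies
$|P|\le W_t(P)$ and $W_t(APA')\le|A|^2W_t(P)$. The weights are chosen to force a gap
in the spectrum at the maximizing index.

Let $0<\tau\le t^r$ and $W=W_t(P)$. For any $k$ eigenvalues $\ell_i$ of $P$,
\begin{equation}\label{add}
0\le\prod(\ell_i+\tau)-\prod\ell_i\le\sum_{l<k}\binom kl\pi_l(P)\tau^{k-l}
\le t^{k(k-1)/2}\big[(W+t)^k-W^k\big].
\end{equation}
The last step uses $l+\cdots+(k-1)\le(r-1)(k-l)$. In particular,
$W_t(P+\tau I)\le W_t(P)+t$.

Fix $m\ge1$ and the data $Z_0,\ldots,Z_{m-1}$. Consider the rescaled recursion
\begin{equation}\label{ric-tau}
\bar P^{(j)}=P^{(j)}-\kappa\frac{P^{(j)}\ph_j\ph_j'P^{(j)}}{\tau+\ph_j'P^{(j)}\ph_j},
\qquad P^{(j+1)}=\la^2A_j\bar P^{(j)}A_j'+\tau I .
\end{equation}
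Let $G_t$ be the supremum of $W_t(P^{(m)})$ over $0<\tau\le t^r$ and over
$P^{(0)}\ge0$ with $W_t(P^{(0)})\le1$. It is a lower semicontinuous function of the
data. For $|A_j|\le\bar a$, we have
$W_t(P^{(j+1)})\le\la^2\bar a^2W_t(P^{(j)})+1$. Thus
\begin{equation}\label{G-bd}
t^r\le G_t\le C(m,\la,\bar a).
\end{equation}
Write $G_t^{(n)}$ for the same function of $Z_n,\ldots,Z_{n+m-1}$. Multiplying
\eqref{ric} by $\tau=1/\max\{W_t(P_n),t^{-r}\}$ turns it into \eqref{ric-tau}, so
\begin{equation}\label{drift}
W_t(P_{n+m})\le G_t^{(n)}\max\{W_t(P_n),t^{-r}\}.
\end{equation}

\begin{lem}\label{lem:ric}
For every $m$ and all $Z_0,\ldots,Z_{m-1}$,
$\ \limsup_{t\to0}G_t\le(2\la/\beta)^{2m}d_m^2$.
\end{lem}

\para{Proof.}
We use four standard facts about exterior powers. The eigenvalues of $\wedge^kP$ are
the products of $k$ eigenvalues of $P$. The map $P\mapsto\wedge^kP$ preserves the
order of positive semidefinite matrices. For $f=f_1\wedge\cdots\wedge f_k$, we have
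$f'(\wedge^kP)f=\det(f_i'Pf_l)_{i,l}$. If the $f_i$ form a basis of $V$, then
$|(\wedge^kM)f|=J(M|V)|f|$.

Choose a sequence of admissible triples $(t,\tau,P^{(0)})$, with $t\to0$, along
which $W_t(P^{(m)})$ tends to $\limsup_{t\to0}G_t$. All $W_t(P^{(j)})$ stay bounded.
Passing to a subsequence, we may assume that one index $k$ attains the maximum in
$W_t(P^{(m)})$ throughout, and that the limits
\[
X_j=\lim t^{-k(k-1)/2}\wedge^kP^{(j)},\qquad
Y_j=\lim t^{-k(k-1)/2}\wedge^k\bar P^{(j)}
\]
exist. The quantity to be bounded is $|X_m|^{1/k}$, so assume $X_m\ne0$. We have
$|X_0|\le1$ and $0\le Y_j\le X_j$. By \eqref{add},
\begin{equation}\label{XY}
X_{j+1}=\la^{2k}(\wedge^kA_j)Y_j(\wedge^kA_j)' .
\end{equation}
In particular, every $X_j$ is nonzero.

Let $\ell_1\ge\cdots\ge\ell_r$ be the eigenvalues of $P^{(j)}$. Since $X_j\ne0$ and
$W_t(P^{(j)})$ is bounded, for small $t$ in our sequence,
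\begin{equation}\label{gap}
\ell_k=\frac{\pi_k}{\pi_{k-1}}\ge ct^{k-1},\qquad
\ell_{k+1}=\frac{\pi_{k+1}}{\pi_k}\le Ct^k\quad\hbox{if }k<r .
\end{equation}
Hence $X_j$ has rank one. Along a further subsequence, the span of the top $k$
eigenvectors of $P^{(j)}$ converges to a subspace $V_j$. Then
$X_j=\omega_j\omega_j'$, where $\omega_j$ is the exterior product of a basis of
$V_j$. It follows that $Y_j=a_j^2X_j$ with $0<a_j\le1$. By \eqref{XY},
\begin{equation}\label{omega}
\omega_{j+1}=\pm\la^ka_j(\wedge^kA_j)\omega_j,\qquad V_{j+1}=A_jV_j .
\end{equation}

We claim that $a_j=1/\beta$ if $\ph_j\not\perp V_j$. In that case \eqref{gap} gives
$q:=\ph_j'P^{(j)}\ph_j\ge ct^{k-1}$, so $\tau/q\to0$. Take $f_1=\ph_j$, and let
$f_2,\ldots,f_k$ be an orthonormal basis of $V_j\cap\ph_j^\perp$. The projections of
the $f_i$ onto $V_j$ form a basis of $V_j$, so $f'\omega_j\ne0$. Let
$\Gamma=(f_i'P^{(j)}f_l)_{i,l}$, with first column $\Gamma_1$ and first diagonal
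entry $q$. The corresponding matrix for $\bar P^{(j)}$ is
$\Gamma-\kappa\Gamma_1\Gamma_1'/(\tau+q)$, and its determinant is
\[
\Big(1-\frac{\kappa q}{\tau+q}\Big)\det\Gamma .
\]
In the limit, $f'Y_jf=(1-\kappa)f'X_jf$, which proves the claim.

With $N=N_{0,m}(V_0)\le m$, iteration of \eqref{omega} gives
$|\omega_m|\le\la^{km}\beta^{-N}J(\Phi_{m,0}|V_0)$. Therefore
\[
|X_m|^{1/k}=|\omega_m|^{2/k}\le\la^{2m}(2/\beta)^{2N/k}d_{0,m}(V_0)^2
\le(2\la/\beta)^{2m}d_m^2 ,
\]
as asserted. \qed

\subsection{Lower Bounds for One-Bit Schemes}

\begin{lem}\label{lem:low}
Consider any memoryless one-bit scheme with the Gaussian disturbances of Theorem
{\rm\ref{thm:iff}(iv)}, and put ${\cal E}_n=E[\,|\al_n-\theta_n|^p\,|\,Z]^{1/p}$.
There is a $c=c(r,p)>0$ such that, for $k\le n$ and every $V\ne\{0\}$ on which
$\Phi_{n,k}$ is injective,
\[
{\cal E}_n^2\ge c\sum_{j=k}^nd_{j,n}(\Phi_{j,k}V)^2 .
\]
\end{lem}

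\para{Proof.}
Fix the data and the seed. Put $V_j=\Phi_{j,k}V$, $l=\dim V$, and $w_{-1}=\al_0$.
For $k\le j\le n$, let $g_j$ be the orthogonal projection of $w_{j-1}$ onto $V_j$.
Let ${\cal G}$ be generated by the $w_{j-1}$ with $j<k$ and the $w_{j-1}-g_j$ with
$k\le j\le n$. The $g_j$ are standard Gaussian vectors in the spaces $V_j$,
independent of each other and of ${\cal G}$.

Define $X_k=g_k$ and $X_{j+1}=A_jX_j+g_{j+1}$. Then $X_j\in V_j$, and $\al_j-X_j$ is
${\cal G}$-measurable. Let ${\cal G}_j$ be generated by ${\cal G}$ and
$s_0,\ldots,s_{j-1}$. With $h$ denoting differential entropy on $V_j$, put
\[
R_j=\frac1{2\pi e}\exp\Big(\frac2l\,h(X_j|{\cal G}_j)\Big).
\]
Since ${\cal G}_k={\cal G}$, we have $R_k=1$.

Conditioning on $s_j$ lowers the entropy of $X_j$ by at most $\log2$. If
$\ph_j\perp V_j$, then $y_j$ is ${\cal G}$-measurable. In that case $s_j$ is
${\cal G}_j$-measurable and the entropy does not change. Applying $A_j$ adds
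$\log J(A_j|V_j)$ to the entropy. Finally, the conditional entropy-power inequality
(see \cite{NE,KPRS}) states that
\[
e^{2h(X+g|{\cal H})/l}\ge e^{2h(X|{\cal H})/l}+2\pi e
\]
if $g$ is standard Gaussian in $\rr^l$ and independent of $(X,{\cal H})$. Together
these facts give $R_{j+1}\ge d_{j,j+1}(V_j)^2R_j+1$. By \eqref{mult},
$R_n\ge\sum_{j=k}^nd_{j,n}(V_j)^2$.

The projection $Y$ of $\al_n-\theta_n$ onto $V_n$ differs from $X_n$ by a
${\cal G}_n$-measurable vector. Thus $h(Y)\ge h(X_n|{\cal G}_n)$. The
maximum-entropy bound $e^{2h(Y)/l}\le C(l,p)(E|Y|^p)^{2/p}$ now gives the assertion
for each value of the seed, and hence after averaging over the seed. \qed

\para{Completion of the Proof of Theorem \ref{thm:iff}.}
{\em (i) implies (ii).} Choose $m$ with $c_0Ed_m^p<1$. Then choose $\kappa$ close to
$3/4$ and $\la$ close to $1$, so that $c_0(2\la/\beta)^{mp}Ed_m^p<1$. By Lemma
\ref{lem:ric}, \eqref{G-bd}, and the reverse Fatou lemma, there is a $t$ with
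$\varrho:=c_0EG_t^{p/2}<1$. Since $P_n$ depends only on $Z_0,\ldots,Z_{n-1}$,
\eqref{drift} and (A2) give
\[
EW_t(P_{n+m})^{p/2}\le\varrho\,\big(EW_t(P_n)^{p/2}+t^{-rp/2}\big).
\]
The matrices $P_0,\ldots,P_{m-1}$ are bounded, so (ii) follows.

{\em (ii) implies (iii).} Take $\eta=\min\{1/2,\bar p/p-1\}$. Apply Theorem
\ref{thm:path} to the model \eqref{model} divided by $\sigma$, and multiply the
estimates by $\sigma$. This rescaling does not change the signs. We obtain
\[
|\al_n-\theta_n|^p\le C\sigma^p|P_n|^{p/2}
\Big(1+\sum_{k=0}^n\gamma^{\bar p(n-k)}(\xi_k/\sigma)^{\bar p}\Big).
\]
By (A3), the conditional expectation of the last factor given $Z$ is at most
$C+C'\gamma^{\bar pn}$, where only $C'$ depends on $\sigma$ and $\al_0$. Taking
expectations gives (iii).

{\em (iii) implies (iv).} Gaussian disturbances satisfy (A3) for a suitable $\sigma$,
and a sign-error algorithm is a memoryless one-bit scheme.

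{\em (iv) implies (i).} We have $\sup_nE{\cal E}_n^p<\infty$. Keeping only the term
$j=k$ in Lemma \ref{lem:low} gives
\begin{equation}\label{maxd}
{\cal E}_n\ge c\max_{k\le n}d_{k,n}.
\end{equation}
Extend $Z$ to a two-sided stationary sequence. By \eqref{maxd} and monotone
convergence, $E\sup_{k\ge0}d_{-k,0}^p<\infty$. Since $d_{-k,0}$ has the law of $d_k$,
the sequence $\{d_k^p\}$ is uniformly integrable.

It remains to show that $d_n\to0$ in probability. Put
$D_n=(n+1)^{-1}\sum_{j=0}^nd_j^p$, which has bounded expectation. If $d_n>0$, let $V$
attain the maximum in $d_n$. By \eqref{mult},
$d_{j,n}(\Phi_{j,0}V)\ge d_n/d_j$. Lemma \ref{lem:low} and Jensen's inequality for
the convex function $x\mapsto x^{-2/p}$ yield
\[
{\cal E}_n^2\ge c\,d_n^2\sum_{j=0}^nd_j^{-2}\ge c\,(n+1)\,d_n^2D_n^{-2/p}.
\]
Thus $d_n^2\le C{\cal E}_n^2D_n^{2/p}/(n+1)$, which also holds when $d_n=0$. Both
${\cal E}_n$ and $D_n$ are bounded in probability, so $d_n\to0$ in probability. \qed

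\begin{rem}{\rm
The range of $\kappa$ in Theorem \ref{thm:path} cannot be extended beyond $3/4$. Take
$r=1$, $A_n=2$, and $\ph_n=1$, so that $d_n=1$ and (i) fails. If $3/4<\kappa\le1$,
then $P_{n+1}\le4\la^2((1-\kappa)P_n+\kappa)+1$, and $P_n$ is bounded for $\la$ close
to $1$. The bound \eqref{path} would then imply (iv), a contradiction.
}\end{rem}

\section{Rates of Convergence}\label{sec:rate}

In this section (A2) is replaced by ergodicity. Since $d_{k,n}\le d_{k,j}d_{j,n}$ and
$d_1\le\bar a$, Kingman's subadditive ergodic theorem shows that, almost surely,
\[
\chi:=\lim_{n\to\infty}\frac1n\log d_n=\inf_{m\ge1}\frac1mE\log d_m\in[-\infty,\infty).
\]

\begin{thm}\label{thm:rate}
Assume {\rm(A1)} and that $Z$ is ergodic.
\begin{itemize}
\item[\rm(a)] For every real $\chi'>\chi$, there is a sign-error algorithm with the
following property for almost every $Z$. For every $\al_0$ and all disturbances with
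$\limsup_nn^{-1}\log(|w_n|+|e_n|)\le\chi'$,
\[
\limsup_{n\to\infty}\frac1n\log|\al_n-\theta_n|\le\chi' .
\]
\item[\rm(b)] Let $w_n\equiv0$ and $e_n\equiv0$. Every memoryless one-bit scheme
satisfies, almost surely and for Lebesgue almost every $\al_0$,
\[
\liminf_{n\to\infty}\frac1n\log|\al_n-\theta_n|\ge\chi .
\]
\end{itemize}
\end{thm}

\para{Proof.}
(a) Multiply $\al_n$, $y_n$, and $\theta_n$ by $\exp(-\chi'n)$, and multiply $A_n$ by
$\exp(-\chi')$. The signs do not change, and $\chi$ becomes $\chi-\chi'$. We may
therefore assume $\chi<\chi'=0$. By Theorem \ref{thm:path}, it suffices to find
$\kappa$ and $\la$ for which $\log|P_n|=o(n)$ almost surely.

Choose $m$ with $E\log d_m<0$, and then $\kappa$ and $\la$ with
$m\log(2\la/\beta)+E\log d_m<0$. Lemma \ref{lem:ric}, \eqref{G-bd}, and the reverse
Fatou lemma give a $t$ with $E\log G_t<0$. For $0\le i<m$, put
$\Sigma_l^i=\sum_{j<l}\log G_t^{(i+jm)}$. By the ergodic theorem for the $m$-step
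shift, each $\Sigma_l^i/l$ converges almost surely. By the ergodicity of $Z$, the
average of these $m$ limits is $E\log G_t$. Hence one of them is negative. For the
corresponding index $i$, which may be random, \eqref{drift} gives
\[
\log W_t(P_{i+lm})\le C+\max_{0\le j\le l}(\Sigma_l^i-\Sigma_j^i)=o(l).
\]
The remaining times are covered by $1\le|P_{n+1}|\le(\la^2\bar a^2+1)|P_n|$.

(b) We may assume $\chi>-\infty$, so that almost surely $d_n>0$ for all $n$. Fix the
data and the seed, and let $\al_0$ be standard Gaussian. Let $V$ attain the maximum in
$d_n$, put $l=\dim V$, and condition on the component of $\al_0$ orthogonal to $V$.

Whenever $\ph_j\perp\Phi_{j,0}V$, the bit $s_j$ is determined by the earlier bits.
So $\theta_n$ takes at most $2^{N_{0,n}(V)}$ values as the component in $V$ varies.
For each value, the components that give $|\al_n-\theta_n|\le\rho$ form a set of
volume at most $C\rho^l/J(\Phi_{n,0}|V)$. Since the Gaussian density is bounded,
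\[
\Pr\big(|\al_n-\theta_n|\le\rho\big)\le C(\rho/d_n)^l .
\]
Take $\rho=d_n/n^2$ and apply the Borel--Cantelli lemma. The result follows because
the Gaussian law has the same null sets as Lebesgue measure. \qed

\section{Examples}\label{sec:ex}

\subsection{Scalar Dynamics: $A_n=aI$}

For a subspace $V\ne\{0\}$, put $\varpi(V)=\Pr(\ph_0\not\perp V)$.

\begin{cor}\label{cor:scalar}
Let $A_n=aI$ with $a>0$. If $\{\ph_n\}$ is stationary and ergodic, then
\begin{equation}\label{chi-scalar}
\chi=\log a-(\log2)\inf_{V\ne\{0\}}\frac{\varpi(V)}{\dim V}.
\end{equation}
If $\{\ph_n\}$ is i.i.d., the conditions of Theorem {\rm\ref{thm:iff}} hold if and
only if
\begin{equation}\label{iid-scalar}
a^p\Big[1-\big(1-2^{-p/\dim V}\big)\varpi(V)\Big]<1\qquad\hbox{for every }V\ne\{0\}.
\end{equation}
\end{cor}

\para{Proof.}
For a fixed $V$, the ergodic theorem gives $N_{0,n}(V)/n\to\varpi(V)$. In the i.i.d.\
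case, $Ed_{0,n}(V)^p$ is the $n$th power of the left side of \eqref{iid-scalar}. This
proves the lower bound on $\chi$ and the necessity of \eqref{iid-scalar}.

For the converses, let $\Pi_V$ be the orthogonal projection onto $V$. The probability
of the event $\{|\Pi_V\ph_0|>\rho|\ph_0|\}$ tends to $\varpi(V)$ as $\rho\to0$. On
this event, $\ph_0\not\perp\wdt V$ for every subspace $\wdt V$ of the same dimension
with $|\Pi_{\wdt V}-\Pi_V|<\rho$. So on this neighborhood of $V$, the number
$N_{0,n}(\wdt V)$ is at least the number of $j<n$ with $|\Pi_V\ph_j|>\rho|\ph_j|$.

For \eqref{chi-scalar}, choose each $\rho=\rho(V)$ so that the probability is within a
prescribed tolerance of $\varpi(V)$. For \eqref{iid-scalar}, choose it so that the
strict inequality persists with this probability in place of $\varpi(V)$. By
compactness, finitely many of the neighborhoods cover all subspaces. The ergodic
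theorem on each of them gives the upper bound on $\chi$. In the i.i.d.\ case,
$Ed_n^p$ is at most a finite sum of geometrically decaying terms. \qed

\medskip
For a constant parameter and noiseless measurements, \eqref{chi-scalar} with $a=1$ is
the optimal exponent of sign-error identification. It equals $-(\log2)/r$ if $\ph_0$
has a density.

The tracking limit is not determined by $E\ph_0\ph_0'$. Let $r=p=2$, with i.i.d.\
regressors. If $\ph_0$ is ${\cal N}(0,I/2)$, then \eqref{iid-scalar} reads $a^2<2$. If
$\ph_0$ is uniform on the two coordinate vectors, the second moments are the same, but
the coordinate axes make the condition $a^2<8/5$.

\begin{rem}{\rm
As in \cite{HYW}, let $\al_n$ be a Markov chain on a fixed finite set with transition
matrix $I+\e Q$, independent of the regressors. Suppose that $|e_n|\le\sigma_e$ and
that the regressors are i.i.d.\ and not confined to a proper subspace. Then
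\eqref{iid-scalar} holds with $a=1$, and (A3) holds with
$\sigma^{\bar p}=\sigma_e^{\bar p}+C\e$. For every $\bar p>2$, the algorithm tuned to
this $\sigma$ has limiting mean square error $O(\sigma_e^2+\e^{2/\bar p})$. This bound
is informative when the measurement noise is small.
}\end{rem}

\subsection{Randomly Switching Dynamics}

\begin{cor}
Let $\{A_n\}$ be a bounded stationary ergodic sequence of invertible matrices with
Liapunov exponents $\chi_1\ge\cdots\ge\chi_r$. Let $\{\ph_n\}$ be i.i.d.\ with a
density and independent of $\{A_n\}$. Then
\[
\chi=\max_{1\le k\le r}\frac{\chi_1+\cdots+\chi_k-\log2}{k}.
\]
In particular, $\chi<0$ if and only if the positive exponents sum to less than
$\log2$. If $A_n$ is a function of a stationary irreducible finite Markov chain, the
conditions of Theorem {\rm\ref{thm:iff}} hold if and only if
\[
2^{-np/k}\,E|\wedge^k\Phi_{n,0}|^{p/k}\to0,\qquad k=1,\ldots,r .
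\]
\end{cor}

\para{Proof.}
Almost surely, any $r$ of the vectors $\Phi_{j,0}'\ph_j$ are linearly independent.
Thus $n-r<N_{0,n}(V)\le n$ for every $V\ne\{0\}$. Consequently $d_n$ is within a
factor $2^r$ of $\max_k(2^{-n}|\wedge^k\Phi_{n,0}|)^{1/k}$. Both assertions follow,
since $n^{-1}\log|\wedge^k\Phi_{n,0}|\to\chi_1+\cdots+\chi_k$. \qed

\subsection{Time-Invariant Systems}

Let ${\cal M}(A)$ be the product of the moduli of the eigenvalues of $A$ outside the
unit circle, counted with multiplicity. In this case a comparator reaches the
classical data-rate threshold for one bit per step.

\begin{cor}
Let $A_n=A$ and $\ph_n=\ph$, with $(A,\ph')$ detectable. For each $p>0$, the
conditions of Theorem {\rm\ref{thm:iff}} hold if and only if ${\cal M}(A)<2$.
\end{cor}

\para{Proof.}
If ${\cal M}(A)\ge2$, the invariant subspace of the eigenvalues outside the unit
circle gives $d_n\ge1$, so (i) fails.

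If ${\cal M}(A)<2$, we verify (ii). This is the known rank-one criterion for the
modified Riccati equation \cite{Elia,SSFPS}, and we include the argument. Choose
$\la>1$ and $\kappa<3/4$ so that $\wdh A=\la A$ has no eigenvalue of modulus one,
$(\wdh A,\ph')$ is detectable, and ${\cal M}(\wdh A)<\beta$. Choose $g\in\rr^r$ so
that $F=\wdh A-g\ph'$ has the eigenvalues of $\wdh A$, with each unstable eigenvalue
$z$ replaced by $1/\bar z$. The function
\[
\frac{\det(zI-\wdh A)}{\det(zI-F)}=1-\sum_{j\ge0}(\ph'F^jg)z^{-j-1}
\]
has modulus ${\cal M}(\wdh A)$ on the unit circle. By Parseval's identity,
\[
\sum_{j\ge0}(\ph'F^jg)^2={\cal M}(\wdh A)^2-1<\frac\kappa{1-\kappa}.
\]
Completing the square in \eqref{ric} gives
\[
P_{n+1}\le FP_nF'+\frac{(1-\kappa)q_n+1}{\kappa}\,gg'+I .
\]
Since $F$ is stable, iteration yields $q_n\le C+\varrho\max_{j<n}q_j$ with
$\varrho<1$. Hence $q_n$ is bounded, and so is $P_n$. \qed

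\end{document}
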